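\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\Lie}{\mathrm{Lie}}
\newcommand{\Lin}{\mathrm{L}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\sym}[2]{\langle #1:#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{A short proof of high order sufficient conditions for configuration tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the tracking criteria of Barbero-Li\~n\'an and Sigalotti for affine connection control systems with unconstrained controls and an external force that is affine in the velocity. The reference curve is replaced by a chain of integral arcs, each run from rest to rest, and the forces needed to follow this chain are produced by an explicit shift of the velocity. Of the three constant rank assumptions in each of the original criteria, only the one on the generated Lie algebra is used.
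\end{abstract}

\maketitle

\section{Introduction}

An underactuated mechanical system, such as a submarine with three thrusters, cannot follow most curves in its configuration manifold. It may still be able to stay arbitrarily close to them. The tracking problem asks when this happens.

Barbero-Li\~n\'an and Sigalotti \cite{BS2015} gave an answer in terms of convex cones of vector fields $\K_0\subset\K_1\subset\cdots$, built from the control vector fields by taking symmetric products. Let the controls be unconstrained and the external force affine in the velocity. Suppose that $\K_{l-1}$ and $\K_l$ are linear subspaces at each point, that the external force takes values in $\K_l$, and that $\K_{l-1}$, $\K_l$ and $\Lie(\K_{l-1})$ have constant rank. Their main theorem says that every smooth curve tangent to $\Lie(\K_{l-1})$ can then be tracked. A companion theorem deals with finite families of symmetric products.

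The proof in \cite{BS2015}, the only earlier one known to us, combines a Malgrange-type description of the cones with three substantial results:
\begin{itemize}
\item the theorem of Sussmann and Liu on approximating Lie bracket extensions by highly oscillating controls \cite{SL,Liu};
\item the characterization of kinematic reductions \cite[Theorem 8.18]{BL};
\item a version of the tracking theorem \cite[Theorem 4.4]{BS2010}, which in turn rests on chronological calculus and on an averaging theorem for controls of large amplitude \cite[Theorem 9.32]{BL}.
\end{itemize}
The proof below appeals to none of these. Besides basic facts on manifolds and differential equations, it takes for granted only the theorems of Frobenius and Arzel\`a--Ascoli and the Riemann--Lebesgue lemma.

Two choices make it short. First, we move along one vector field at a time and stop before switching to the next. No Lie bracket then has to be generated by oscillation, and kinematic reduction comes down to the chain rule. Second, we use time-dependent forces defined on the whole manifold, and ask only that their values lie in the cones. No frames or nonnegative coefficients have to be chosen along curves, and a single partition of unity both prepares the averaging and gives the Malgrange-type description. Both theorems of \cite{BS2015} then follow from one criterion, Theorem~\ref{thm:main}, whose only rank assumption is on the Lie algebra.

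The individual devices have earlier sources. Rest-to-rest motion along single vector fields is the idea behind the decoupling vector fields of Bullo and Lynch \cite{BLy}. The cones, and the plan of descending through them by oscillations with distinct frequencies, come from \cite{BS2010}, which builds on \cite{Bullo,BL}. Our shift of the velocity is an explicit form of the variation of constants that underlies those works. It is also the extension step of the Agrachev--Sarychev method \cite{AS,Shirikyan}, which Rissel and Tucsnak \cite{RT} recently applied to tracking for quadratic systems on a vector space. Lemma~\ref{lem:local} merges the partition of unity argument and the Leibniz identity of \cite[Section 4.1]{BS2015}. What we contribute is the way these devices are put together.

Section~\ref{sec:notation} fixes the notation and proves the one convergence result we need. Section~\ref{sec:tracking} introduces trackability, treats control-linear systems and states the criteria of \cite{BS2015}. Section~\ref{sec:proof} proves them and revisits the underwater vehicle that motivated them.

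\section{Notation and preliminaries}\label{sec:notation}

Let $Q$ be a smooth (Hausdorff, second countable) manifold, $\mathfrak X(Q)$ the space of smooth vector fields on $Q$, and $I=[0,\tau]$ with $\tau>0$. Time-dependent vector fields are smooth jointly in $t\in I$ and in the point. Limits and closures of vector fields, time-dependent or not, refer to uniform convergence on compact sets. For $\X\subset\mathfrak X(Q)$ we put $\X(q)=\{X(q)\mid X\in\X\}$, and we write $\Lie(\X)$ for the Lie algebra generated by $\X$. For a convex cone $A$, the set $\Lin(A)=A\cap(-A)$ is a vector space.

\subsection{Affine connection control systems}

Fix an affine connection $\nabla$ on $Q$. Its \textit{symmetric product} is $\sym XZ=\nabla_XZ+\nabla_ZX$. For time-dependent fields, both operations are taken at fixed time.

\begin{defn}
A \textbf{forced affine connection control system} (FACCS) $\Sigma=(Q,\nabla,Y,\Y,\R^k)$ is a system
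\[
\nabla_{\dot\gamma}\dot\gamma=Y(t,\dot\gamma)+\sum_{a=1}^k u_a(t)Y_a(\gamma),\qquad u\in L^\infty(I,\R^k),
\]
where $\Y=\{Y_1,\dots,Y_k\}\subset\mathfrak X(Q)$, the map $Y\colon I\times TQ\to TQ$ is smooth, and $Y(t,\cdot)$ restricts to an affine map of each $T_qQ$ into itself.
\end{defn}

We fix such a system. A \textit{force} is a time-dependent vector field $F$ on $Q$. A \textit{motion} of $F$ is a solution, defined on all of $I$, of
\[
\nabla_{\dot\gamma}\dot\gamma=Y(t,\dot\gamma)+F(t,\gamma).
\]
A \textit{feedback} is a force $\sum_a u_a(t,q)Y_a(q)$ with smooth coefficients $u_a$. Every motion $\gamma$ of a feedback is a trajectory of $\Sigma$, with controls $u_a(t,\gamma(t))$.

We shall also consider equations for a curve $w(t)\in T_{\xi(t)}Q$ of the form
\begin{equation}\label{eq:AB}
\dot\xi=A(t,w),\qquad \nabla_{\dot\xi}w=B(t,w),
\end{equation}
where $A$ and $B$ are smooth and map each $T_qQ$ into itself. In coordinates they read $\dot\xi^i=A^i$, $\dot w^i=B^i-\sum_{j,r}\Gamma^i_{jr}A^jw^r$. So \eqref{eq:AB} is given by a time-dependent vector field on $TQ$ that depends linearly on the pair $(A,B)$. The solutions for the pair $(w,\,Y(t,w)+F)$ are the velocities of the motions of $F$.

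\subsection{A convergence lemma}

The following is an elementary case of the classical averaging principle \cite{KK}.

\begin{lemma}\label{lem:ode}
Let $f,f_n,h_1,\dots,h_p$ be time-dependent vector fields on a manifold $M$, with $f_n\to f$, and let $\varphi_1,\dots,\varphi_p$ be trigonometric polynomials without constant term. Let $x\colon I\to M$ solve $\dot x=f(t,x)$. Then, for large $n$, the solution of
\[
\dot x_n=f_n(t,x_n)+\sum_{i=1}^p\varphi_i(nt)\,h_i(t,x_n),\qquad x_n(0)=x(0),
\]
is defined on $I$, and $x_n\to x$ uniformly.
\end{lemma}

\begin{proof}
Embed $M$ in a Euclidean space, and multiply all the fields by a compactly supported smooth function on $M$ equal to $1$ near $x(I)$. It is enough to treat the new fields, because curves converging uniformly to $x$ eventually stay where nothing has changed.

The curves $x_n$ are now defined on $I$, lie in a fixed compact subset of $M$, and have uniformly bounded derivatives. By the Arzel\`a--Ascoli theorem, it suffices to show that the uniform limit $y$ of any convergent subsequence equals $x$. Along that subsequence,
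\[
x_n(t)=x(0)+\int_0^t f(s,y(s))\,ds+\sum_{i=1}^p\int_0^t\varphi_i(ns)\,h_i(s,y(s))\,ds+o(1).
\]
The last $p$ integrals tend to zero by the Riemann--Lebesgue lemma. Hence $y$ solves the same Cauchy problem as $x$, and $y=x$.
\end{proof}

\section{Tracking problem}\label{sec:tracking}

Let $\mathrm d$ be a distance that induces the topology of $Q$.

\begin{defn}
A $\mathcal C^1$ curve $\gamma\colon I\to Q$ is \textbf{trackable} if it is a uniform limit of trajectories $\xi\colon I\to Q$ of $\Sigma$ with $\xi(0)=\gamma(0)$. It is \textbf{strongly trackable} if these can be chosen with $\dot\xi(0)=\dot\gamma(0)$ as well. The system has the \textbf{configuration tracking property} (CTP) if all $\mathcal C^1$ curves are trackable.
\end{defn}

\subsection{Tracking for control-linear systems}

We recall the Chow--Rashevskii theorem, together with its proof by Krener's maximal rank argument \cite{Krener}. The local flow of $X$ is denoted by $e^{sX}$.

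\begin{prop}\label{prop:chow}
Let $\Omega$ be a connected manifold and let $\X\subset\mathfrak X(\Omega)$ satisfy $\Lie(\X)(q)=T_q\Omega$ for all $q$. Then, for each $q\in\Omega$, every point of $\Omega$ has the form
\begin{equation}\label{eq:word}
\Phi(s)=e^{s_pX_p}\circ\dots\circ e^{s_1X_1}(q),\qquad p\ge0,\quad X_i\in\X,\quad s\in\R^p.
\end{equation}
\end{prop}

\begin{proof}
Call the set of points \eqref{eq:word} the orbit of $q$. Choose $\Phi$ and $s$ so that the rank of $d\Phi(s)$ is as large as possible. The rank is constant near $s$, so $\Phi$ maps a neighbourhood of $s$ onto a submanifold $S$. Each $X\in\X$ is tangent to $S$, since otherwise $(s',\sigma)\mapsto e^{\sigma X}(\Phi(s'))$ would have larger rank at some point $(s',0)$. All brackets are therefore tangent to $S$, and $S$ is open. Transporting $S$ by the flows shows that the whole orbit is open. As the orbits partition $\Omega$, there is only one.
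\end{proof}

The next consequence is also standard; compare \cite[Proposition 4.3]{CM}.

\begin{corol}\label{cor:arcs}
Let $\X\subset\mathfrak X(Q)$ be such that $\Lie(\X)$ has constant rank, let $\gamma\colon I\to Q$ be a $\mathcal C^1$ curve tangent to $\Lie(\X)$, and let $\epsilon>0$. There exist $X_1,\dots,X_m\in\X$, not necessarily distinct, and smooth functions $b_1,\dots,b_m$ with pairwise disjoint compact supports in $(0,\tau)$, such that the solution of
\begin{equation}\label{eq:arcs}
\dot\eta=\sum_{i=1}^m b_i(t)X_i(\eta),\qquad \eta(0)=\gamma(0),
\end{equation}
is defined on $I$ and satisfies $\mathrm d(\eta(t),\gamma(t))<\epsilon$ for all $t\in I$.
\end{corol}

\begin{proof}
By the Frobenius theorem, $\Lie(\X)$ defines a foliation. The curve $\gamma$ stays locally in one plaque, so it is a continuous curve in a leaf $N$ with its manifold topology. Divide $I$ into finitely many intervals $[t',t'']$, each mapped by $\gamma$ into a connected open subset $\Omega$ of $N$ of $\mathrm d$-diameter less than $\epsilon$.

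Proposition~\ref{prop:chow} joins $\gamma(t')$ to $\gamma(t'')$ inside $\Omega$ by flowing along some $X_1,\dots,X_p\in\X$ for times $s_1,\dots,s_p$. Take smooth functions $b_i$, each of constant sign and with integral $s_i$, supported in successive disjoint compact subintervals of $(t',t'')$. The corresponding solution goes from $\gamma(t')$ to $\gamma(t'')$ during $[t',t'']$ without leaving $\Omega$. Doing this on every interval gives $\eta$.
\end{proof}

\subsection{The criteria of Barbero-Li\~n\'an and Sigalotti}

Following \cite{BS2010}, let $\Z_0=\Y$ and $\K_0=\overline{\spn_{\mathcal C^\infty(Q)}\Y}$, and for $j\geq1$ let
\begin{align*}
\Z_j&=\Z_{j-1}\cup\{\sym ZW\mid Z,W\in\Z_{j-1}\},\\
\K_j&=\overline{\K_{j-1}-\mathrm{co}\{\sym ZZ\mid Z\in\Lin(\K_{j-1})\}},
\end{align*}
where $\mathrm{co}$ is the convex hull and closures are taken in $\mathfrak X(Q)$. Since $\lambda^2\sym ZZ=\sym{\lambda Z}{\lambda Z}$ for real $\lambda$, induction shows that $\K_j$ is the closure of the convex cone $\D_j$ given by $\D_0=\spn_{\mathcal C^\infty(Q)}\Y$ and
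\[
\D_j=\Big\{W-\sum_{i=1}^m\sym{Z_i}{Z_i}\ \Big|\ m\ge0,\ W\in\K_{j-1},\ Z_i\in\Lin(\K_{j-1})\Big\},\qquad j\ge1.
\]
In particular, $\K_j$ and $\K_j(q)$ are convex cones that increase with $j$. Our goal is the following theorem.

\begin{thm}\label{thm:BS}
Let $\Sigma$ be a FACCS and $l\ge1$. Assume one of the following, for all $t\in I$, $q\in Q$ and $v\in T_qQ$:
\begin{itemize}
\item[(K)] $\X=\K_{l-1}$, the cones $\K_{l-1}(q)$ and $\K_l(q)$ are linear subspaces, and $Y(t,v)\in\K_l(q)$;
\item[(Z)] $\X=\Z_{l-1}$, $\sym ZZ\in\spn_{\mathcal C^\infty(Q)}\Z_i$ whenever $0\le i<l$ and $Z\in\Z_i$, and $Y(t,v)\in\spn_\R\Z_l(q)$.
\end{itemize}
If $\Lie(\X)$ has constant rank, then every $\mathcal C^1$ curve $\gamma\colon I\to Q$ tangent to $\Lie(\X)$ is trackable. In particular, the CTP holds if $\Lie(\X)(q)=T_qQ$ for all $q$.
\end{thm}

Cases (K) and (Z) contain Theorems 4.6 and 4.5 of \cite{BS2015}, respectively. There $\gamma$ is smooth, and constant rank is also required of $\K_{l-1}$ and $\K_l$, or of $\spn_\R\Z_{l-1}$ and $\spn_\R\Z_l$.

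\section{A direct proof of the tracking conditions}\label{sec:proof}

Let $\F_j$ be the set of forces $F$ such that $F(t,q)\in\K_j(q)$ for all $(t,q)\in I\times Q$. In Sections~\ref{sec:local} and~\ref{sec:shift} we show that all motions of such forces are strongly trackable. In Section~\ref{sec:criterion} we apply this to the curves \eqref{eq:arcs}.

\subsection{From pointwise to sectionwise conditions}\label{sec:local}

\begin{lemma}\label{lem:local}
Every force in $\F_0$ is a limit of feedbacks. For $j\ge1$, every force in $\F_j$ is a limit of forces of the form
\begin{equation}\label{eq:form}
G-\sum_{r=1}^m\sym{X_r}{X_r},\qquad G,\ \pm X_1,\dots,\pm X_m\in\F_{j-1}.
\end{equation}
Consequently, for $j\ge0$, a vector field $W\in\mathfrak X(Q)$ with $W(q)\in\K_j(q)$ for all $q$ belongs to $\K_j$.
\end{lemma}

\begin{proof}
Fix $F\in\F_j$, a Riemannian norm on $TQ$, a compact set $C\subset I\times Q$, and $\delta>0$. Since $\D_j$ is dense in $\K_j$, we can cover $C$ by finitely many open sets $O_\alpha\subset I\times Q$ such that $|F-F_\alpha|<\delta$ on $O_\alpha$ for some $F_\alpha\in\D_j$. Choose smooth functions $\rho_\alpha$, compactly supported in $O_\alpha$, with $\sum_\alpha\rho_\alpha^2=1$ on $C$. The force $\sum_\alpha\rho_\alpha^2F_\alpha$ is then within $\delta$ of $F$ on $C$.

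For $j=0$ this force is a feedback. For $j\ge1$ it has the form \eqref{eq:form}, because each of its terms does. Indeed, for $W\in\K_{j-1}$ and $Z_i\in\Lin(\K_{j-1})$, the Leibniz rule gives
\[
\rho^2\Big(W-\sum_i\sym{Z_i}{Z_i}\Big)=\Big(\rho^2W+2\sum_i\rho\,(Z_i\rho)\,Z_i\Big)-\sum_i\sym{\rho Z_i}{\rho Z_i}.
\]

For the last assertion, approximate the force $F(t,q)=W(q)$ in this way and set $t=0$. The resulting vector fields lie in $\D_j$: this is clear for $j=0$, and for $j\ge1$ the fields $G(0,\cdot)$ and $\pm X_r(0,\cdot)$ lie in $\K_{j-1}$ by induction. Their limit $W$ therefore lies in $\K_j$.
\end{proof}

\subsection{A shift of the velocity}\label{sec:shift}

\begin{prop}\label{prop:shift}
For every $j\ge0$, every motion of a force in $\F_j$ is strongly trackable.
\end{prop}

\begin{proof}
Call a force \textit{good} if all its motions are strongly trackable. A $\mathcal C^1$ curve $\gamma$ is strongly trackable if it is a uniform limit of strongly trackable curves with initial velocity $\dot\gamma(0)$. So Lemma~\ref{lem:ode}, applied on $TQ$ with $p=0$, shows that a force which is a limit of good forces is good. Feedbacks are good. By Lemma~\ref{lem:local} and induction on $j$, it remains to prove that a force $F$ of the form \eqref{eq:form} is good when all forces in $\F_{j-1}$ are.

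Let $\gamma$ be a motion of $F$, and put
\[
U(\theta,t,q)=2\sum_{r=1}^m\sin(r\theta)\,X_r(t,q),\qquad V_n(t,q)=U(nt,t,q).
\]
For fixed $q$, the curve $t\mapsto V_n(t,q)$ lies in the vector space $\Lin(\K_{j-1}(q))$, and so does its derivative. Thus $G+\partial_tV_n$ belongs to $\F_{j-1}$ and is good. Consider the system
\begin{equation}\label{eq:shift}
\dot\xi=w+V_n,\qquad \nabla_{\dot\xi}w=Y(t,w+V_n)+G-\nabla_{w+V_n}V_n,\qquad w(0)=\dot\gamma(0),
\end{equation}
with the fields evaluated at $(t,\xi(t))$. A solution satisfies
\[
\nabla_{\dot\xi}\dot\xi=\nabla_{\dot\xi}w+\nabla_{\dot\xi}V_n+\partial_tV_n=Y(t,\dot\xi)+G+\partial_tV_n,
\]
and $\dot\xi(0)=\dot\gamma(0)$ because $V_n(0,\cdot)=0$. If it is defined on $I$, then $\xi$ is a motion of a good force, hence strongly trackable.

Since $Y$ is affine in the velocity, the right-hand sides of \eqref{eq:shift} are the values at $\theta=nt$ of
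\[
A=w+U,\qquad B=Y(t,w)+G+\big[Y(t,U)-Y(t,0)-\nabla_wU\big]-\nabla_UU.
\]
These are trigonometric polynomials in $\theta$, whose coefficients are smooth in $(t,w)$ and independent of $n$. The term in square brackets is linear in $U$, so it has mean zero in $\theta$, as $U$ does. The mean of
\[
\nabla_UU=4\sum_{r,s=1}^m\sin(r\theta)\sin(s\theta)\,\nabla_{X_r}X_s
\]
is $2\sum_r\nabla_{X_r}X_r=\sum_r\sym{X_r}{X_r}$. The mean of $(A,B)$ is therefore $(w,\,Y(t,w)+F)$, and $\dot\gamma$ solves \eqref{eq:AB} for this pair. By Lemma~\ref{lem:ode} with $f_n=f$, the solution $w_n$ of \eqref{eq:shift} is defined on $I$ for large $n$ and converges uniformly to $\dot\gamma$. Its projection $\xi_n$ converges uniformly to $\gamma$, so $\gamma$ is strongly trackable.
\end{proof}

\subsection{A single criterion for trackability}\label{sec:criterion}

\begin{thm}\label{thm:main}
Let $\Sigma$ be a FACCS, let $l\ge0$, and let $\X\subset\mathfrak X(Q)$ be such that $\Lie(\X)$ has constant rank. Assume that
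\begin{equation}\label{eq:hyp}
\pm X(q),\quad \sym XX(q),\quad -Y(t,v)\quad\text{belong to }\K_l(q)
\end{equation}
for all $X\in\X$, $t\in I$, $q\in Q$ and $v\in T_qQ$. Then every $\mathcal C^1$ curve $\gamma\colon I\to Q$ tangent to $\Lie(\X)$ is trackable, by trajectories that start at rest.
\end{thm}

\begin{proof}
Given $\epsilon>0$, take $\eta$ from Corollary~\ref{cor:arcs}. The functions $b_i$ have disjoint supports, so differentiating \eqref{eq:arcs} shows that $\eta$ is a motion of the force
\[
F=\sum_{i=1}^m\Big(\dot b_iX_i+\tfrac12b_i^2\sym{X_i}{X_i}\Big)-Y\Big(t,\sum_{i=1}^mb_iX_i\Big).
\]
By \eqref{eq:hyp} we have $F\in\F_l$, so $\eta$ is strongly trackable by Proposition~\ref{prop:shift}. As $\eta(0)=\gamma(0)$, $\dot\eta(0)=0$, and $\eta$ stays within $\epsilon$ of $\gamma$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BS}]
We check \eqref{eq:hyp} in each case.

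(K) Let $X\in\K_{l-1}$. Then $-X(q)\in\K_{l-1}(q)$ for all $q$, so $X\in\Lin(\K_{l-1})$ by Lemma~\ref{lem:local}, and hence $-\sym XX\in\K_l$. The linear space $\K_l(q)$ thus contains $X(q)$, $-\sym XX(q)$ and $Y(t,v)$, which gives \eqref{eq:hyp}.

(Z) The vectors in \eqref{eq:hyp} all lie in $\spn_\R\Z_l(q)$. It therefore suffices to show that $\Z_i\subset\Lin(\K_i)$ for $i\le l$, which we do by induction, as in \cite[Corollary 4.7]{BS2010}. The case $i=0$ is clear. Assume the inclusion for some $i<l$. Lemma~\ref{lem:local} then gives $\spn_{\mathcal C^\infty(Q)}\Z_i\subset\K_i$. For $Z,W\in\Z_i$ we conclude that $\sym ZZ+\sym WW\in\K_i$, and so
\[
\pm2\sym ZW=\sym ZZ+\sym WW-\sym{Z\mp W}{Z\mp W}\in\K_{i+1}.
\]
Hence $\Z_{i+1}\subset\Lin(\K_{i+1})$.
\end{proof}

\subsection{Example}

Consider the ellipsoidal underwater vehicle of \cite{CS,BS2015}. Here $Q=\mathrm{SE}(3)$, $Y=0$, and $\nabla$ is the Levi-Civita connection of a left-invariant metric. This metric has matrix $\mathrm{diag}(J_1,J_2,J_3,M_1,M_2,M_3)$ in the left-invariant frame $e_1,\dots,e_6$ that corresponds to the angular and linear body velocities $(\omega,v)$. The control vector fields are nonzero constant multiples of $e_1$, $e_2$ and $e_6$.

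With $\Pi_i=J_i\omega_i$ and $P_i=M_iv_i$, the geodesics are described by Kirchhoff's equations
\[
\dot\Pi=\Pi\times\omega+P\times v,\qquad \dot P=P\times\omega.
\]
Each $e_i$ is an equilibrium of these equations, so $\sym{e_i}{e_i}=0$. Moreover,
\[
[e_1,e_2]=e_3,\qquad [e_2,e_6]=e_4,\qquad [e_6,e_1]=e_5.
\]
Theorem~\ref{thm:main} applies with $l=0$ and $\X=\{e_1,e_2,e_6\}$. This recovers the conclusion of \cite{BS2015} that the CTP holds for all positive $J_i$ and $M_i$, without distinguishing cases or computing mixed symmetric products. In this example the curves \eqref{eq:arcs} are already trajectories of $\Sigma$: they are concatenations of kinematic motions of the kind used in \cite{BLy,CHSW}.

\end{document}
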